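# Fast Computation of Robust Periodograms and Least Absolute Deviation Estimators for the Two Dimensional Sinusoidal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

One fast Fourier transform (FFT) gives the least squares fit of a sinusoid to $T$ observations at all $T$ Fourier frequencies. Least absolute deviation (LAD) and quantile fits are usually obtained from $T$ separate regressions, at quadratic cost. We show that this cost can be avoided on every data set, in one or two dimensions. For data scaled to $[-1,1]$ and a quantile level in $[1/T,1-1/T]$, all the regressions can be solved to within $\delta$ of their minimum values in $T^{3/2+o(1)}\log(1/\delta)$ arithmetic operations. For any convex Lipschitz loss and bounded amplitudes, nearly linear time gives fits that compete with the criterion blurred by a small fraction of the amplitude. This also holds for the global search over a continuous frequency. Under the one component model, with independent errors of median zero and regular densities, $T(\log T)^{O(1)}$ operations find the global minimum of the LAD criterion to within $O(1/\log T)$, with probability tending to one.

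**Key Words and Phrases:** Two-dimensional sinusoidal model; least absolute deviation estimators; quantile periodogram; M-estimators; fast Fourier transform; discrepancy.

**AMS Subject Classifications:** 62M15, 62F35, 65T50, 68W40.

## 1 Introduction

The subject of this paper is the robust fitting of the two-dimensional (2-D) sinusoidal model
$$y(m,n)=A^0\cos(m\mu^0+n\lambda^0)+B^0\sin(m\mu^0+n\lambda^0)+X(m,n);\quad 1\le m\le M,\ 1\le n\le N. \tag{1}$$
The sample size is $T=MN$, and $N=1$ gives an ordinary time series.

Kundu and Grover [8] proposed weighted least squares for (1) when outliers are present. Their weights need prior knowledge of where the outliers lie. The LAD estimators (LADEs) and Huber's estimators need no such knowledge, but [8] raises two objections to them: their theory was missing, and they require a four dimensional optimization. Roy et al. [16] have proved consistency and asymptotic normality of the LADEs. Naik and Kundu [12] have proposed an alternating minimization method for LAD fitting of sinusoids. We address the computational objection, with guarantees for the global minimum.

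The same difficulty arises throughout robust spectral analysis. The M-periodogram of Katkovnik [6], the Laplace and quantile periodograms of Li [9, 10] and the statistics of Dette et al. [2] need one robust regression per frequency. A single LAD regression with boundedly many coefficients takes linear time (Zemel [17]), so the total is $O(T^2)$. We know of no earlier subquadratic bound. Hagemann [5] and Kley et al. [7] apply the FFT to a clipped series, which is fast but computes a different statistic. Subsampling does not solve the problem either. Its error is a fraction of the whole criterion, which is of order $T$, whereas a typical ordinate is of order one.

We obtain three results.

(a) The LAD or quantile periodogram of any data set can be computed in $T^{3/2+o(1)}$ operations, times a factor logarithmic in the precision (Theorem 1).

(b) For any convex Lipschitz loss and bounded amplitudes, nearly linear time suffices, up to an error caused by shifting the residuals by a small fraction of the amplitude. This holds for the periodogram (Theorem 2) and for the global four dimensional problem (Theorem 3).

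(c) Under (1) and regularity of the error densities, the global LAD problem is solved in nearly linear time with an error that tends to zero (Theorem 4).

Several ingredients are known. Portnoy and Koenker [13] speed up one quantile regression by merging observations whose residual signs can be predicted. Cutting a set of phases into arithmetic progressions is familiar from Roth [15]. Smoothing the quantile loss is standard, see Fernandes et al. [3], and Taylor expansion about the Fourier grid is the device of Anderson and Dahleh [1]. The main new fact is deterministic: on any data set, the optimal sinusoid changes only $T^{1/2+o(1)}$ residual signs on average over the frequencies, and these residuals can be found without reading the others.

Section 2 fixes the notation. Section 3 treats the quantile periodogram, Section 4 general losses, and Section 5 the LADEs. Section 6 concludes, and the proofs are in the appendices.

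## 2 Robust Periodograms

Assume $M\ge N$ and $T\ge4$. Write $t=(m,n)$, $y_t=y(m,n)$, $\omega=(\mu,\lambda)$ and $\beta=(c,A,B)$. For a loss $\rho$ put
$$u_t(\beta,\omega)=c+A\cos(\omega\cdot t)+B\sin(\omega\cdot t),\qquad Q(\beta,\omega)=\sum_t\rho\big(y_t-u_t(\beta,\omega)\big).$$
Unless stated otherwise, the intercept $c$ may be either free or fixed at zero. Let $\|\beta\|=|c|+\sqrt{A^2+B^2}$, so that $|u_t|\le\|\beta\|$.

The Fourier frequencies are the $T$ points $2\pi(k/M,l/N)$. The periodogram ordinate at $\omega$ is the amount by which $\min_\beta Q(\beta,\omega)$ falls below the minimum with $A=B=0$. The loss $\rho_\alpha(x)=\alpha x_++(1-\alpha)(-x)_+$ gives the quantile periodogram, and $\alpha=1/2$ gives LAD. Since minimizers need not be unique, we measure accuracy by the value of $Q$.

We count operations on real numbers. Arithmetic, comparisons, integer parts, elementary functions and evaluations of $\rho$ each have unit cost. For an array $a$, let $\widehat a(\omega)=\sum_ta_te^{i\omega\cdot t}$. An FFT evaluates it at all Fourier frequencies in $O(T\log T)$ operations. All the algorithms below are deterministic.

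## 3 Computation of the Quantile Periodogram

**Assumption 1:** $\rho=\rho_\alpha$ with $1/T\le\alpha\le1-1/T$, and $|y_t|\le1$ for all $t$.

The bound on the data only fixes the units. Let $\tau$ be the number of divisors of $M$ plus the number of divisors of $N$. Then $\tau=T^{o(1)}$, and $\tau=O(\log T)$ when $M$ and $N$ are prime powers.

**Theorem 1:** Under Assumption 1, let $0<\delta\le1/2$. In
$$O\big(\tau\,T^{3/2}\log^4T\,\log(T/\delta)\big)$$
operations one can compute, for every Fourier frequency $\omega$, a vector $\widetilde\beta$ and a number $V$ such that
$$Q(\widetilde\beta,\omega)\le\min_\beta Q(\beta,\omega)+\delta,\qquad \Big|V-\min_\beta Q(\beta,\omega)\Big|\le\delta .$$

**Proof:** See Appendix A. ∎

**Algorithm:**

**Step 1:** Split the pixels into two sets. If $c=0$, take $P_+=\{t:y_t\ge0\}$ and let $P_-$ be its complement. If $c$ is free, let $P_-$ index the $\lfloor\alpha T\rfloor$ smallest observations and $P_+$ the others. In that case subtract $\max_{P_-}y_t$ from the data; the intercept absorbs this shift.

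Put $s_t=\alpha$ on $P_+$ and $s_t=\alpha-1$ on $P_-$. When $c$ is free, $0\le\sum_t s_t<1$. In both cases
$$Q(\beta,\omega)=\sum_ts_t(y_t-u_t)+\sum_{t\in P_+}(u_t-|y_t|)_++\sum_{t\in P_-}(-u_t-|y_t|)_+ . \tag{2}$$
After one FFT of $s$, the first sum costs $O(1)$ operations at any Fourier frequency. We call the other terms *hinges*.

**Step 2:** Order each of $P_\pm$ by increasing $|y_t|$. Let $P_\pm(a)$ consist of its first $\min(a,|P_\pm|)$ elements, and let $z_\pm(a)$ be the $a$-th smallest value of $|y_t|$ in it. Put $J=\lceil\log_2T\rceil+1$, and let $\mathcal F$ be the family of sets $P_\pm(2^i)$, $0\le i<J$. Using one FFT for each set, compute
$$D(\omega)=\sqrt T+|\widehat s(\omega)|+3\sum_{E\in\mathcal F}\ \sum_{j=1}^{\lceil\sqrt T\rceil}\frac{|\widehat{1_E}(j\omega)|}{j},\qquad K(\omega)=33JD(\omega). \tag{3}$$

**Step 3:** At each frequency, minimize (2) by the ellipsoid method, subject to
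$$\pm c+\sqrt{A^2+B^2}\,\cos(\pi K/a)\le z_\pm(a)\quad\text{for all powers of two } a \text{ with } 2K\le a<|P_\pm|. \tag{4}$$

The constraints (4) are convex, and we show that every unconstrained minimizer satisfies them. Within them, only $O(KJ)$ hinges can be non-zero. The corresponding pixels lie on few arithmetic progressions, and sorted lists shared by many frequencies allow them to be found quickly.

## 4 General Loss Function

**Assumption 2:** $\rho$ is convex, and $|\rho(x)-\rho(x')|\le|x-x'|$ for all $x,x'$.

For $h\ge0$ define the blurred criterion
$$Q_h(\beta,\omega)=\frac12\sum_t\big\{\rho(y_t-u_t+h)+\rho(y_t-u_t-h)\big\}.$$
It is non-decreasing in $h$, and $Q\le Q_h\le Q+Th$. For $\rho(x)=|x|$ we have $Q_h=\sum_t\max(|y_t-u_t|,h)$, so only residuals smaller than $h$ are affected. For Huber's loss with threshold $\kappa$, scaled to have maximal slope one, $Q_h-Q\le Th^2/(2\kappa)$ on every data set.

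From now on $R\ge1$ is an amplitude bound, $0<\epsilon,\delta\le1/2$, and $\Lambda=\log\{TR/(\epsilon\delta)\}$.

**Theorem 2:** Under Assumption 2, for any data, $O(T\epsilon^{-4}\Lambda^4)$ operations give, at every Fourier frequency, a vector $\widetilde\beta$ with $\|\widetilde\beta\|\le R$ and a number $V$ such that
$$Q(\widetilde\beta,\omega)\le V\le Q_{\epsilon\|\beta\|}(\beta,\omega)+\delta\qquad\text{for all }\|\beta\|\le R .$$

**Proof:** See Appendix B. ∎

The blur is proportional to the amplitude of the competing fit at that frequency. Small ordinates are therefore resolved on their own scale, however large the main peak or the outliers are.

## 5 Least Absolute Deviation Estimators

In this section the frequency is continuous and $c=0$, as in (1). Let
$$\Theta=\{\theta=(\beta,\omega):\|\beta\|\le R,\ \omega\in[0,\pi]^2\}.$$
Write $|\omega|_*=M|\mu|+N|\lambda|$, and use the metric
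$$d(\theta,\theta')=\|\beta-\beta'\|+R\min\{1,|\omega-\omega'|_*\}.$$

**Theorem 3:** Under Assumption 2, for any data, $T(\Lambda/\epsilon)^{O(1)}$ operations give points $\theta_1,\dots,\theta_I\in\Theta$, where $I=\lceil\log T\rceil+1$, such that $Q(\theta_i)$ is non-increasing in $i$ and, for every $\theta=(\beta,\omega)\in\Theta$,
$$Q(\theta_1)\le Q_{\epsilon\|\beta\|}(\theta)+\delta,\qquad Q(\theta_{i+1})\le Q_{\epsilon d(\theta,\theta_i)}(\theta)+\delta .$$

**Proof:** See Appendix B. ∎

No initial guess is needed. The next result evaluates these guarantees under the model.

**Assumption 3:** Model (1) holds with fixed parameters, $0<\mu^0,\lambda^0<\pi$ and $(A^0)^2+(B^0)^2\le R^2$, where $R$ is fixed. The errors are independent with median zero. Their densities are uniformly bounded above, and uniformly bounded away from zero on a fixed neighborhood of zero.

No moments are required. The simulation models of [8], with the outliers at any locations, satisfy the condition on the errors.

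**Theorem 4:** Let $\rho(x)=|x|$, and let Assumption 3 hold. There is a constant $C$, depending only on the fixed quantities in that assumption, such that the following hold with probability tending to one as $\min(M,N)\to\infty$.

(a) At every Fourier frequency, if $\widehat\beta$ minimizes $Q(\cdot,\omega)$ over $\|\beta\|\le R$, then the output of Theorem 2 satisfies
$$0\le V-Q(\widehat\beta,\omega)\le C\{\epsilon^2T\|\widehat\beta\|^2+T^{-1}\log^2T\}+\delta .$$

(b) If $(A^0,B^0)\ne(0,0)$, $\epsilon=1/\log T$ and $\delta=1/T$, then the output of Theorem 3, computed in $T(\log T)^{O(1)}$ operations, satisfies
$$Q(\theta_I)-\min_\Theta Q\le C/\log T .$$

**Proof:** See Appendix B. ∎

Note that $Q$ is a sum of $T$ terms and is not divided by $T$. Moving the parameters by one standard error typically changes it by an amount of order one, so the error in (b) is small on the statistical scale.

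## 6 Conclusions

LAD and quantile periodograms do not require quadratic time on any data set. Under the conditions of Theorem 4, the global LAD problem for one sinusoid can be solved to statistical precision at the cost of the FFT times a power of $\log T$.

These results are operation counts. We have not analyzed rounding errors or reported an implementation, and the exponent hidden in Theorem 3 has not been optimized. Theorem 2 need not give small relative error when many residuals nearly vanish; Theorem 1 has no such restriction. Whether the exponent $3/2$ can be lowered remains open. For several components, Theorem 3 applies to each step of a sequential fit, but we make no claim about the joint minimum.

## Appendix A

Fix a Fourier frequency $\omega$, and write $D=D(\omega)$ and $K=K(\omega)$.

**Lemma 1:** For every $E\in\mathcal F$ and every open or closed arc $\mathcal I$ of length $2w$,
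$$\big|\#\{t\in E:\omega\cdot t\in\mathcal I\}-|E|w/\pi\big|\le D. \tag{5}$$
The average of $D(\omega)$ over the Fourier frequencies is $O(\tau J^2\sqrt T)$.

**Proof:** The Erdős–Turán inequality [11, Corollary 1.1] states that, for every positive integer $H$, the left side of (5) is at most
$$\frac{|E|}{H+1}+3\sum_{j=1}^H\frac{|\widehat{1_E}(j\omega)|}{j}.$$
Taking $H=\lceil\sqrt T\rceil$ gives (5).

The map $\omega\mapsto j\omega$ on the Fourier frequencies has a kernel of size $\gcd(j,M)\gcd(j,N)$. By Parseval's identity and the Cauchy–Schwarz inequality, the average of $|\widehat{1_E}(j\omega)|$ is at most
$$\sqrt{T\gcd(j,M)\gcd(j,N)}\le\tfrac12\sqrt T\,\{\gcd(j,M)+\gcd(j,N)\}.$$
Moreover,
$$\sum_{j\le H}\frac{\gcd(j,M)}{j}\le\sum_{b\mid M}\ \sum_{j\le H,\ b\mid j}\frac bj\le\tau(1+\log H),$$
and the same holds for $N$. Finally, the average of $|\widehat s(\omega)|$ is at most $\sqrt T$, and $|\mathcal F|\le2J$. ∎

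Write $u_t=c+r\cos(\omega\cdot t-\phi)$ with $r\ge0$. The *offset* of $t\in P_+$ is the circular distance from $\omega\cdot t$ to $\phi$. For $t\in P_-$ it is the distance to $\phi+\pi$. A pixel $t\in P_\pm$ with offset $w\in[0,\pi]$ therefore has
$$\pm u_t=\pm c+r\cos w .$$
Call it *crossed* if $\pm u_t>|y_t|$.

**Lemma 2:** At every minimizer of $Q(\cdot,\omega)$, each of $P_+$ and $P_-$ contains at most $31JD$ crossed pixels. Consequently, every minimizer satisfies (4).

**Proof:** Let $x_t$ be the vector of regressors. By (2), optimality gives numbers $p_t\in[0,1]$ such that
$$\sum_{P_+}p_tx_t-\sum_{P_-}p_tx_t=\sum_ts_tx_t . \tag{6}$$
Here $p_t=1$ at crossed pixels, and $p_t=0$ when $\pm u_t<|y_t|$. Put $W_\pm=\sum_{P_\pm}p_t$. These sums bound the numbers of crossed pixels. If $c$ is free, the first coordinate of (6) gives $|W_+-W_-|\le1$.

If $r=c=0$, no pixel is crossed. If $|c|>r$, then $c$ is free and $u_t$ has the same strict sign everywhere. One of $W_\pm$ is then zero, and the other is at most one.

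It remains to consider $r>0$ and $|c|\le r$. Taking the inner product of (6) with $\beta$ gives
$$\sum_tp_t|u_t|=\sum_ts_tu_t\le|c|+rD\le2rD .$$
Choose a sign for which $\pm c\ge0$, and write $P=P_\pm$. A crossed pixel of $P$ with offset below $\pi/3$ contributes at least $r/2$ to the left side. Hence
$$P\text{ has at most }4D\text{ crossed pixels with offset below }\pi/3. \tag{7}$$

Let $a<|P|$ be a power of two. Suppose that some pixel of $P(2a)\setminus P(a)$ has $p_t>0$, and let $w$ be the largest offset of such a pixel. Then $\pm c+r\cos w\ge z_\pm(a)$. Every pixel of $P(a)$ with offset below $w/3$ is therefore crossed. By (5) and (7),
$$\frac{aw}{3\pi}-D\le4D,\qquad\text{that is,}\qquad \frac{aw}{\pi}\le15D .$$
Applying (5) to $P(2a)$ shows that at most $2aw/\pi+D\le31D$ pixels of this block have $p_t>0$.

There are at most $J-1$ blocks, in addition to the first pixel. Thus $W_\pm\le1+31D(J-1)\le31JD-1$. If $c$ is free, the other sum exceeds this by at most one. If $c=0$, the argument applies to both signs. This proves the first assertion.

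If a constraint in (4) failed, every pixel of $P_\pm(a)$ with offset at most $\pi K/a$ would be crossed. By (5) there are at least $K-D>31JD$ such pixels, a contradiction. ∎

**Lemma 3:** After $O(T^{3/2}J)$ operations of preprocessing, the following is possible. Given $E\in\mathcal F$, a Fourier frequency $\omega=2\pi(k/M,l/N)$ and an arc $\mathcal I$, the set $\{t\in E:\omega\cdot t\in\mathcal I\}$ can be listed in $O(\gcd(l,N)\sqrt T\,J)$ operations, plus $O(1)$ for each element listed.

**Proof:** Put $L=\lceil\sqrt{M/N}\rceil$, so that $\sqrt T\le LN\le2\sqrt T$. Consider a *step* $(q,j)$ with $1\le q\le L$ and $0\le j<N$. It partitions the grid into $qN\le2\sqrt T$ chains
$$(m,n),\quad(m+q,n+j),\quad(m+2q,n+2j),\ \dots,\qquad1\le m\le q,\quad1\le n\le N .$$
The second coordinate is reduced modulo $N$, and a chain ends when the first coordinate would exceed $M$. For every step and every $E\in\mathcal F$, store the elements of $E$ in order of chain and of position within the chain. One pass through the grid produces each list, so the total cost is $O(T^{3/2}J)$.

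Let $g=\gcd(l,N)$ and $N'=N/g$. Dirichlet's approximation theorem, applied to $kN'/M$, gives $1\le q\le L$ and an integer $b$ with
$$\Big|\frac{qk}{M}-\frac b{N'}\Big|\le\frac1{LN'}\le\frac g{\sqrt T}.$$
As $j$ varies, $jl/N$ takes every multiple of $1/N'$ modulo one. Choose $j$ with $jl/N\equiv-b/N'$. The step $(q,j)$ then changes $\omega\cdot t$, modulo $2\pi$, by a fixed amount of absolute value at most $2\pi g/\sqrt T$. Such a step can be found by trying all $LN$ possibilities.

Along a chain of $\ell$ pixels the phase is thus a linear function of position. Its range meets at most $\ell g/\sqrt T+2$ translates of $\mathcal I$ by multiples of $2\pi$. Each translate corresponds to an interval of positions, whose endpoints cost $O(1)$ to compute. Over all chains there are at most $(g+4)\sqrt T$ intervals. Binary search in the stored list finds the elements of $E$ in each of them. ∎

**Proof of Theorem 1:** We first bound a minimizer. After Step 1 we have $|y_t|\le2$, so $Q(0,\omega)\le2T$. Since $\rho_\alpha(x)\ge|x|/T$, every minimizer has $\sum_t|u_t|\le3T^2$. When $2\omega\not\equiv0$, the regressors are orthogonal with mean squares at least $1/2$. When $2\omega\equiv0$, the same is true after redundant regressors are dropped. Hence some minimizer $\beta^*$ has Euclidean norm at most $5T^2$.

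Put $\eta=\delta/(2T)$, and let $\mathcal B$ be the Euclidean ball of radius $\eta/2$ about $\beta^*$. By Lemma 2, the points of $\mathcal B$ violate (4) by at most $\eta$. They also satisfy $Q\le Q(\beta^*,\omega)+T\eta$.

Run the central cut ellipsoid method [4], starting from the ball of radius $6T^2$ about zero. At the current center $\beta$ there are two cases.

If some constraint in (4) is violated by more than $\eta$, cut with a subgradient of that constraint. This cut retains all of $\mathcal B$.

Otherwise, let $a_0$ be the least power of two with $a_0\ge2K$. List the pixels of $P_\pm(a_0)$. For each $a$ in (4), also list the pixels of $P_\pm(2a)\setminus P_\pm(a)$ with offset at most $\pi K/a$. An unlisted pixel of that block satisfies
$$\pm u_t\le\pm c+r\cos(\pi K/a)\le z_\pm(a)+\eta\le|y_t|+\eta .$$
Let $\underline Q$ be the function (2) with the unlisted hinges removed. It is convex and lies below $Q$ everywhere, and $Q(\beta,\omega)\le\underline Q(\beta)+T\eta$. Record $\underline Q(\beta)$, and cut with a subgradient of $\underline Q$ at $\beta$.

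If that subgradient is zero, then $\underline Q(\beta)\le Q(\beta^*,\omega)$ and we stop. Otherwise we continue. In dimension two or three, each cut reduces the volume by a fixed factor. After $O(\log(T/\delta))$ steps, some cut must therefore have removed a point $\beta'\in\mathcal B$. This cut is of the second kind, and at its center
$$\underline Q(\beta)\le\underline Q(\beta')\le Q(\beta^*,\omega)+T\eta .$$
Return the smallest recorded value $V$ and its center $\widetilde\beta$. Then
$$Q(\beta^*,\omega)\le Q(\widetilde\beta,\omega)\le V+T\eta\le Q(\beta^*,\omega)+2T\eta,$$
which gives both accuracy statements.

It remains to count operations. Steps 1 and 2 and the preprocessing cost $O(T^{3/2}J)$. Each ellipsoid step reads $O(K)$ initial pixels and makes $O(J)$ queries to Lemma 3, applied to the sets $P_\pm(2a)$. By (5), each query returns at most $2K+D$ pixels. One step therefore costs
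$$O\big(J^2\{\gcd(l,N)\sqrt T+D(\omega)\}\big).$$
The average of $\gcd(l,N)$ over $l$ is at most $\tau$. Summing over the frequencies and using Lemma 1 completes the proof. ∎

## Appendix B

**Lemma 4:** Let $f$ be convex and $1$-Lipschitz on the real line, and let $b$ be its Bernstein polynomial of degree $\nu$ on $[-r,r]$. Then $b$ is convex and $1$-Lipschitz on that interval. For $|u|\le r$ and $h>0$,
$$f(u)\le b(u)\le\tfrac12\{f(u+h)+f(u-h)\}+8r\exp\{-\nu h^2/(2r^2)\}.$$

**Proof:** The derivatives $b'$ and $b''$ are, respectively, an average of first difference quotients of $f$ and a non-negative combination of its second differences. This proves the first assertion.

By definition, $b(u)=\mathbb Ef(u+Z)$, where $Z$ is a centered binomial variable of size $\nu$ multiplied by $2r/\nu$. Jensen's inequality gives the lower bound. Let $\ell$ be the affine function that agrees with $z\mapsto f(u+z)$ at $z=\pm h$. Since $|Z|\le2r$,
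$$f(u+Z)\le\ell(Z)+4r\,1\{|Z|>h\}.$$
Take expectations, and use Hoeffding's bound $\mathbb P(|Z|>h)\le2\exp\{-\nu h^2/(2r^2)\}$. ∎

**Proof of Theorem 2:** Consider the $O(\Lambda)$ radii $r=2^{-i}R\ge\delta/T$, and put $\nu=\lceil8\epsilon^{-2}\log(16RT/\delta)\rceil$. For one radius, let
$$b_t(u)=\sum_{k=0}^\nu a_k(t)u^k$$
be the Bernstein polynomial of $u\mapsto\rho(y_t-u)$ on $[-r,r]$. By Lemma 4, the function $S_r(\beta,\omega)=\sum_tb_t(u_t)$ is convex on $\|\beta\|\le r$, and on that set
$$Q\le S_r\le Q_{\epsilon r/2}+\delta/2. \tag{8}$$

Computing the arrays $a_k$ and their FFTs costs $O(T\nu^2+T\nu\log T)$. Expand $u_t^k=\sum_{|j|\le k}\gamma_{kj}(\beta)e^{ij\omega\cdot t}$. The coefficients do not depend on $t$, and all of them can be found recursively in $O(\nu^2)$ operations. Hence
$$S_r(\beta,\omega)=\sum_{k=0}^\nu\sum_{|j|\le k}\gamma_{kj}(\beta)\,\widehat a_k(j\omega).$$
At a Fourier frequency, this value and its gradient cost $O(\nu^2)$. The ellipsoid method minimizes $S_r$ over $\|\beta\|\le r$, to within $\delta/2$, in $O(\Lambda)$ steps.

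Return the smallest value obtained over all radii, together with its vector. Include the candidate $\beta=0$, with value $Q(0,\omega)$. This candidate handles every competitor with $\|\beta\|\le\delta/T$. Any other competitor has $r/2<\|\beta\|\le r$ for one of the radii, and (8) applies. The total cost is $O(T\nu^2\Lambda^2)=O(T\epsilon^{-4}\Lambda^4)$. ∎

**Proof of Theorem 3:** We use the following result of Renegar [14]. Feasibility of a system with boundedly many polynomial inequalities, in boundedly many real variables, can be decided in a number of operations polynomial in the degree.

*The first point.* Fix one of the radii $r$ above and a Fourier frequency $\xi$. Consider the piece of $\Theta$ on which $\|\beta\|\le r$ and $\omega=\xi+\zeta$, with $M|\zeta_1|\le\pi$ and $N|\zeta_2|\le\pi$. As $\xi$ varies, these pieces cover all frequencies.

Put $\eta=\delta/(8T)$. Replace $e^{i\zeta\cdot t}$ in $u_t$ by its Taylor polynomial of degree $\nu'=O(\Lambda)$. Since $|\zeta\cdot t|\le2\pi$, we may choose $\nu'$ so that the resulting $\widetilde u_t$ satisfies $|\widetilde u_t-u_t|\le\eta\le r$.

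Now take the Bernstein polynomials $b_t$ on $[-2r,2r]$. Choose their degree $\nu=O(\epsilon^{-2}\Lambda)$ so that the last term in Lemma 4 is at most $\eta$ when $h=\epsilon r/2$. On the piece,
$$Q\le\widetilde S:=\sum_tb_t(\widetilde u_t)+T\eta\le Q_{\epsilon r/2}+3\delta/8. \tag{9}$$

The function $\widetilde S$ is a polynomial of degree at most $\nu(\nu'+1)$ in $(A,B,M\zeta_1,N\zeta_2)$. Apart from the constant $T\eta$, its coefficients are linear combinations, with weights independent of $\xi$, of the sums
$$\sum_ta_k(t)\,(m/M)^{a}(n/N)^{a'}e^{ij\xi\cdot t},\qquad |j|\le k\le\nu,\quad a+a'\le\nu\nu' .$$
So $(\Lambda/\epsilon)^{O(1)}$ FFTs provide these polynomials for all $\xi$ at once.

On each piece, bisection with the decision procedure gives an upper bound $V$ for $\min\widetilde S$ that is accurate to $\delta/4$. Further bisection on the four coordinates locates a feasible point with $\widetilde S\le V$ as closely as needed. After projection onto $\Theta$, this yields a point with $Q\le V+\delta/4$. Since $Q$ has Lipschitz constant $O(T^2R)$ on $\Theta$, a total of $O(\Lambda)$ decisions suffices.

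Let $\theta_1$ be the point with the least certified bound on $Q$, over all pieces and the zero fit. As in Theorem 2, (9) gives the first inequality. There are $O(T\Lambda)$ pieces, so the cost is as stated.

*The later points.* Given $\theta_i=(\beta_i,\omega_i)$, consider the pieces
$$\{\theta\in\Theta:\ |\omega-\omega_i|_*\le1,\ d(\theta,\theta_i)\le r\},\qquad r=2^{-k}\cdot3R\ge\delta/T .$$
On such a piece, $v_t=u_t(\theta)-u_t(\theta_i)$ satisfies $|v_t|\le r$. Apply the preceding construction to $v\mapsto\rho(y_t-u_t(\theta_i)-v)$, expanding in the frequency about $\omega_i$. There is only one polynomial for each radius, and we form it by summing directly over the pixels. It satisfies (9).

Let $\theta_{i+1}$ have the least value of $Q$ among $\theta_i$ and the points just obtained. This gives the second inequality whenever $|\omega-\omega_i|_*\le1$; the candidate $\theta_i$ handles $d(\theta,\theta_i)\le\delta/T$. For any other $\theta$ we have $d(\theta,\theta_i)\ge R\ge\|\beta\|$. The inequality then follows from $Q(\theta_{i+1})\le Q(\theta_1)$. ∎

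**Proof of Theorem 4:** The constant $C$ may change from line to line. The fits with $\|\beta\|\le R$ have a net of mesh $1/T$ in the maximum norm, of size at most $T^C$.

Fix a point of the net and a dyadic $h$ between $T^{-1}\log T$ and $6R$. The number of residuals in $[-2h,2h]$ is a sum of independent indicators, with mean at most $CTh$. By Chernoff's bound and a union bound, all these counts are at most $CTh$, with probability tending to one, after $C$ is increased. Now
$$Q_h-Q=\sum_t(h-|y_t-u_t|)_+$$
is non-decreasing in $h$. It follows that, simultaneously for all $\omega$, all $\|\beta\|\le R$ and all $h\le3R$,
$$Q_h-Q\le C(Th^2+T^{-1}\log^2T). \tag{10}$$
Together with Theorem 2, this proves (a).

For (b), let $\theta^0$ be the true parameter, and put $v_t=u_t(\theta)-u_t(\theta^0)$. Since $|v_t|\le2R$, Assumption 3 gives
$$\mathbb E(|X_t-v_t|-|X_t|)\ge v_t^2/C .$$
The variable inside the expectation is bounded by $|v_t|$ in absolute value. Hoeffding's inequality bounds the deviation of the sum by $C(\log T\sum_tv_t^2)^{1/2}$, simultaneously on the net. Hence, with probability tending to one,
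$$\sum_tv_t^2\le C\{Q(\theta)-Q(\theta^0)+\log T\}\qquad\text{for all }\theta\in\Theta. \tag{11}$$

We next show that, for large $M$ and $N$,
$$T\,d(\theta,\theta^0)^2\le C\sum_tv_t^2\qquad\text{for all }\theta\in\Theta. \tag{12}$$
Suppose instead that $\sum_tv_t^2/(Td^2)\to0$ along a sequence. As $d\le3R$, we have $T^{-1}\sum_tv_t^2\to0$. Write $\gamma=A-iB$ and $x=(M(\mu-\mu^0),N(\lambda-\lambda^0))$. The average of $u_t(\theta)u_t(\theta^0)$ tends to $|\gamma^0|^2/2>0$. Since $\mu+\mu^0$ stays away from $2\pi\mathbb Z$, the geometric series bound shows that $x$ remains bounded.

Pass to a subsequence along which $\gamma$ and $x$ converge, and keep the same names for the limits. Then
$$T^{-1}\sum_tv_t^2\longrightarrow\frac12\int_{[0,1]^2}|\gamma e^{ix\cdot s}-\gamma^0|^2\,ds .$$
The limits must therefore be $\gamma^0$ and $0$. Along a further subsequence, $(\gamma-\gamma^0,x)/d$ converges to some $(\gamma',x')\ne0$. A first order expansion gives
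$$\frac{\sum_tv_t^2}{Td^2}\longrightarrow\frac12\int_{[0,1]^2}|\gamma'+i\gamma^0x'\cdot s|^2\,ds>0 .$$
This contradiction proves (12).

Let $\widehat\theta$ minimize $Q$ on $\Theta$, and put $e_i=Q(\theta_i)-Q(\widehat\theta)$. By (11), (12) and the triangle inequality,
$$T\,d(\widehat\theta,\theta_i)^2\le C(e_i+\log T).$$
Theorem 3 and (10) now give
$$e_{i+1}\le C\epsilon^2(e_i+\log T)+CT^{-1}\log^2T,\qquad e_1\le RT+1 .$$
For $\epsilon=1/\log T$ and large $T$, the coefficient $C\epsilon^2$ is at most $\exp(-2)$. After $\lceil\log T\rceil$ steps we obtain $e_I\le C/\log T$. ∎
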